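\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textsc{Necessary and Sufficient Conditions for the Convergence of Two-Step Q-learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-step Q-learning adds a second sampled transition, with weight $\theta_n$, to the target of Q-learning. Vijesh and Shreyas proved that it converges when $|\theta_n|\le 1$ decreases to zero and is summable against the step sizes $\alpha_n$. This paper replaces these hypotheses by necessary and sufficient conditions, under which the weights need neither vanish nor stay bounded. The first theorem allows any behaviour policy and any asynchronous Robbins--Monro step sizes. For weights that are bounded on average, the algorithm converges for all rewards exactly when finitely many signed averages of the weights tend to zero. The second theorem concerns ergodic stationary behaviour policies. It determines all deterministic schedules $(\alpha_n,\theta_n)$ with $\sum_n\alpha_n=\infty$ that converge on every finite Markov decision process. For example, $\alpha_n=n^{-a}$ with $0<a\le1$ and $\theta_n=(-1)^nn^b$ form such a schedule if and only if $b<a/2$. Both theorems also hold for the log-sum-exp variant.
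\end{abstract}

\section{Introduction}
Q-learning computes the optimal action values of a Markov decision process (MDP) from single transitions, and it converges under very weak assumptions on how these transitions are collected \cite{watkins,tsitsiklis}. Multi-step methods use more of the trajectory in each update. The later actions then come from the behaviour policy, and their effect must either be corrected \cite{munos} or be accepted as a bias \cite{kozuno}.

The two-step Q-learning algorithm (TSQL) of Vijesh and Shreyas \cite{tsql} controls this effect by giving the second transition a weight $\theta_n$. Their main theorem \cite[Theorem IV.2]{tsql} gives almost sure convergence to the optimal values for Robbins--Monro step sizes and a suitably bounded initial vector, provided that
\begin{equation}\label{old}
|\theta_n|\le1,\qquad |\theta_n|\downarrow0,\qquad \sum_n\alpha_n|\theta_n|<\infty .
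\end{equation}
They obtain the corresponding statement for a smooth variant, S-TSQL.

This paper asks exactly which weights lead to the correct limit. We give two answers, each valid for both algorithms and every initial vector.
\begin{itemize}
\item Theorem \ref{thmA} keeps the arbitrary behaviour policies and step sizes of \cite{tsql}. It weakens the first condition in \eqref{old} to boundedness on average, and replaces the other two by a condition that is necessary and sufficient along almost every trajectory. It contains the convergence theorems of \cite{tsql}.
\item Theorem \ref{thmB} treats ergodic stationary behaviour and deterministic schedules. Its necessary and sufficient condition presupposes nothing about the size, sign or regularity of $\theta_n$, nor square summability of $\alpha_n$.
\end{itemize}
Both theorems admit weights so large that the expected target is not a contraction. Convergence then comes from cancellation between different iterations, and boundedness of the iterates has to be proved along with it.

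\subsection{Literature Review}
The closest works are \cite{tsql} and its extension to zero-sum games \cite{mmql}, which also assumes \eqref{old}. General theorems on asynchronous stochastic approximation already give somewhat more. Bertsekas and Tsitsiklis \cite[Proposition 4.4]{ndp} allow a bias that is $o(1)(1+\|Q_n\|)$, so the sufficiency of $\theta_n\to0$ alone should be regarded as known. Karandikar and Vidyasagar \cite{kv} allow a bias whose size is summable against the step sizes. Conditions on the size of the bias cannot detect cancellation.

Cancellation is captured by the condition of Kushner and Clark \cite{kc}. Wang, Chong and Kulkarni \cite{wck96,wck97} showed that, under suitable assumptions, it is necessary and sufficient, and equivalent to the vanishing of a weighted average of the noise. We borrow these averages. Their results concern a single step-size sequence and the realised noise, which for TSQL depends on the unknown iterates. The ODE method handles iterate-dependent perturbations with bounded weights \cite{ky}, but its asynchronous versions \cite{borkar,yws} require the coordinates to be updated at comparable rates. Theorem \ref{thmA} requires no relation between the rates. Its proof combines the device of subtracting the averaged noise \cite{tsitsiklis} with an induction on the number of rapidly updated coordinates.

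Theorem \ref{thmB} uses the perturbed-iterate method for Markov noise \cite{ky} and a discrete form of the flow transformation of Doss \cite{doss} and Sussmann \cite{sussmann}. The usual second-order expansion of the flow is unavailable because the maximum is not differentiable. We replace it by a convexity estimate in the spirit of Tanaka's formula. Nonsmooth averaging for deterministic periodic systems is studied in \cite{aes}. Our fluctuation condition is modelled on Prokhorov's criterion for the strong law \cite{prokhorov}, and its necessity rests on an inequality of Montgomery-Smith \cite{ms}.

Section II fixes the notation and the tools. Section III recalls the algorithm and states the conditions. Section IV proves the theorems, Section V applies them to explicit schedules, and Section VI concludes.

\section{Preliminaries}
Let $S$ and $A$ be finite sets of states and actions, let $X=S\times A$, and fix a discount factor $\beta\in(0,1)$. A \emph{transition} is a tuple $y=(i,a,j,l)$, where $j$ is the state reached from $(i,a)$ and $l$ is a label from a finite set. Let $Y$ be the set of transitions, and let $p(y|x)$ be the probability that the pair $x$ produces $y$. A reward is a function $c:Y\to\mathbb R$. Labels allow random rewards with finitely many values, and a single label gives the model of \cite{tsql}. We write $\|\cdot\|$ for the maximum norm.

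For $Q\in\mathbb R^X$, let $V_Q(j)$ denote either
\[
\max_{b\in A}Q(j,b)\quad\text{(TSQL)}\qquad\text{or}\qquad \frac1N\log\sum_{b\in A}e^{NQ(j,b)}\quad\text{(S-TSQL, with $N>0$ fixed)}.
\]
Define
\[
h_y(Q)=c(y)+\beta V_Q(j)\quad\text{for }y=(i,a,j,l),\qquad (HQ)(x)=\sum_y p(y|x)h_y(Q).
\]
In both cases $h_y$ is convex and $\beta$-Lipschitz. Hence $H$ is a $\beta$-contraction, and we denote its fixed point by $Q^*$. For TSQL this is the optimal action-value function. All proofs below cover the two cases together.

Given step sizes $\alpha_n(x)\in[0,1]$ and a real sequence $(\omega_m)$, put
\[
\Pi^x_{u,n}=\prod_{m=u}^{n-1}(1-\alpha_m(x)),\qquad
\Av^x_n[\omega_m]=\sum_{m=0}^{n-1}\Pi^x_{m+1,n}\,\alpha_m(x)\,\omega_m ,
\]
where $m$ is a dummy index. Equivalently, $\Av_0^x=0$ and $\Av^x_{n+1}=(1-\alpha_n(x))\Av^x_n+\alpha_n(x)\omega_n$. If the step size is the reciprocal of the visit count, then $\Av_n^x$ is the arithmetic mean over the visits to $x$.

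\begin{lemma}\label{avg}
Let $\sum_n\alpha_n(x)=\infty$. If $\omega_n\to0$, or if the series $\sum_n\alpha_n(x)\omega_n$ converges, then $\Av_n^x[\omega_m]\to0$.
\end{lemma}
\begin{proof}
The coefficients in $\Av^x_n$ are nonnegative with sum at most one, and each of them tends to zero as $n\to\infty$. This proves the first case. In the second case let $t_n=\sum_{m\ge n}\alpha_m(x)\omega_m$, so that $t_n\to0$. The sequence $z_n=\Av^x_n[\omega_m]+t_n$ satisfies $z_{n+1}=(1-\alpha_n(x))z_n+\alpha_n(x)t_n$. It tends to zero by the first case.
\end{proof}

We also use two known inequalities.

\begin{lemma}[Maximal Azuma--Hoeffding inequality]\label{azuma}
If $D_n$ are martingale differences with $|D_n|\le b_n$ for constants $b_n$, then for $t>0$,
\[
\PP\Big(\max_m\Big|\sum_{n\le m}D_n\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_nb_n^2}\Big).
\]
\end{lemma}

\begin{lemma}[Montgomery-Smith \cite{ms}]\label{msl}
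For a finite real vector $w$ and $t>0$, let $K(w,t)=\inf_z\{\|z\|_1+t\|w-z\|_2\}$. There is an absolute constant $c_0$ such that, for independent fair signs $l_n$,
\[
\PP\Big(\sum_n w_nl_n\ge K(w,t)/c_0\Big)\ge c_0^{-1}e^{-c_0t^2}.
\]
\end{lemma}

\section{Algorithm and Proposed Conditions}
Algorithm 1 is the method of \cite{tsql} in the present notation.

\begin{algorithm}[h]
\caption{TSQL and S-TSQL \cite{tsql}}
\begin{algorithmic}[1]
\REQUIRE $Q_0\in\mathbb R^X$, initial state $s_0$, step sizes $\alpha_n(\cdot)$, real weights $\theta_n$, behaviour policy $\mu$.
\FOR{$n=0,1,\dots$}
\STATE Draw $a_n$ from $\mu$ at $s_n$, set $x_n=(s_n,a_n)$, and observe the transition $y_n$.
\STATE Draw an action from $\mu$ at the end state of $y_n$, and observe the transition $y_n'$.
\STATE Update by \eqref{alg}, and let $s_{n+1}$ be the end state of $y_n'$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\alpha_n(x)\in[0,1]$, and $\alpha_n(x)=0$ for $x\ne x_n$, the update is
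\begin{equation}\label{alg}
Q_{n+1}(x)=(1-\alpha_n(x))Q_n(x)+\alpha_n(x)\big(h_{y_n}(Q_n)+\beta\theta_nh_{y_n'}(Q_n)\big).
\end{equation}
Let $\mathcal F_n$ be the history up to and including the choice of $x_n$, and let $\E_n=\E[\,\cdot\,|\mathcal F_n]$. Thus $\PP(y_n=y|\mathcal F_n)=p(y|x_n)$. If $\mu$ is stationary, then $(x_n)$ is a Markov chain, and $\PP(y_n'=y|\mathcal F_n)=p_2(y|x_n)$ for a fixed kernel $p_2$. We consider two settings.

\medskip\noindent\textbf{Assumption 1:} The behaviour policy is arbitrary and may depend on the history. The step sizes $\alpha_n(x)$ are $\mathcal F_n$-measurable, and almost surely $\sum_n\alpha_n(x)=\infty$ and $\sum_n\alpha_n(x)^2<\infty$ for all $x$.

\medskip
The conditions on the weights in this setting are
\begin{align}
&\sup_n\Av_n^x[\,|\theta_m|\,]<\infty&&\text{for all }x\in X,\tag{C1}\label{C1}\\
&\Av_n^x[\theta_m\one\{y_m'=y\}]\to0&&\text{for all }x\in X,\ y\in Y.\tag{C2}\label{C2}
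\end{align}
Neither condition refers to the rewards or the iterates. Every bounded sequence satisfies \eqref{C1}.

\medskip\noindent\textbf{Assumption 2:} The policy $\mu$ is stationary, and the chain $(x_n)$ is irreducible and aperiodic on $X$. Moreover $\alpha_n(x)=\alpha_n\one\{x_n=x\}$, where $\alpha_n\in[0,1]$ and $\theta_n\in\mathbb R$ are deterministic and $\sum_n\alpha_n=\infty$.

\medskip
In this setting write
\[
\gamma_n=\alpha_n\theta_n,\qquad \eta_n=\alpha_n+|\gamma_n|.
\]
Let $n_0=0$, and let $B_k=[n_k,n_{k+1})$ be the shortest block of integers starting at $n_k$ with $\sum_{n\in B_k}\alpha_n\ge1$. This sum is at most $2$. Define
\[
d_k=\max_{m\in B_k}\Big|\sum_{n=n_k}^m\gamma_n\Big|,\qquad
v_k(\epsilon)=\min\Big\{\sum_{n\in B_k}(\eta_n-z_n)^2:\ \sum_{n\in B_k}|z_n|\le\epsilon\Big\}.
\]
With the convention $e^{-\epsilon/0}=0$, the conditions are
\begin{align}
&d_k\to0,\tag{C3}\label{C3}\\
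&\sum_k e^{-\epsilon/v_k(\epsilon)}<\infty\quad\text{for every }\epsilon>0.\tag{C4}\label{C4}
\end{align}

\begin{remark}\label{rem}
Condition \eqref{C3} limits the drift caused by the second transition, and \eqref{C4} limits the fluctuations. Since $e^{-\epsilon/v}\le v/\epsilon$, condition \eqref{C4} holds whenever $\sum_n\eta_n^2<\infty$. In the other direction, \eqref{C4} implies
\begin{equation}\label{sq}
\sum_{n\in B_k}\eta_n^2\to0,
\end{equation}
because the square root of this sum is at most $\epsilon+\sqrt{v_k(\epsilon)}$, and $v_k(\epsilon)\to0$ for every $\epsilon$. The conditions do allow $\sum_{n\in B_k}|\gamma_n|\to\infty$.
\end{remark}

\section{Main Results and Convergence Analysis}
We begin with a deterministic lemma that gives boundedness and convergence together. Its proof uses only that $H$ is a maximum-norm contraction and that the $h_y$ are finitely many Lipschitz functions.

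\begin{lemma}\label{det}
Let $\alpha_n(x)\in[0,1]$ and $\sum_n\alpha_n(x)=\infty$ for all $x$, and let
\[
Q_{n+1}(x)=(1-\alpha_n(x))Q_n(x)+\alpha_n(x)\Big((HQ_n)(x)+\sum_y\omega_n^{x,y}h_y(Q_n)\Big).
\]
If $\sup_n\Av_n^x[\,|\omega_m^{x,y}|\,]<\infty$ and $\Av_n^x[\omega_m^{x,y}]\to0$ for all $x$ and $y$, then $Q_n\to Q^*$.
\end{lemma}

\begin{proof}
After a translation we may assume that $Q^*=0$. For a finite interval of integers $I=[u,w)$, let $\tau_x(I)=\sum_{n\in I}\alpha_n(x)$. Call $x$ \emph{fast} on $I$ if $\tau_x(I)>2$. Call $I$ \emph{$R$-bounded} if $R\ge1$ and $\|Q_n\|\le R$ for all $n\in I$. Let $\mathcal N(I,t)$ be the least number of intervals that partition $I$ and on each of which the iterates have diameter at most $t$. The constants $C$ below do not depend on $I$, $R$ or the small parameters $\delta$ and $s$.

\emph{Step 1: two estimates on an $R$-bounded interval $I=[u,w)$.} For $u\le m\le w$ define
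\[
\xi^I_m(x)=\sum_{n=u}^{m-1}\Pi^x_{n+1,m}\alpha_n(x)\sum_y\omega_n^{x,y}h_y(Q_n).
\]
Let $\varepsilon_u$ be the supremum of $|\Av_n^x[\omega^{x,y}_m]|$ over $n\ge u$, $x$ and $y$. Then $\varepsilon_u\to0$. We claim that for every $\delta>0$,
\begin{equation}\label{xi}
\|\xi_m^I\|\le CR\big(\delta+\varepsilon_u\,\mathcal N(I,\delta R)\big).
\end{equation}
Take an optimal partition and intersect it with $[u,m)$. On each piece $[u',w')$ replace $h_y(Q_n)$ by $h_y(Q_{u'})$. The total error is at most $C\delta R$, because the averages of $|\omega^{x,y}|$ are bounded. The frozen value is at most $CR$ in modulus. Its coefficient is $\Pi^x_{w',m}\Av^x_{w'}-\Pi^x_{u',m}\Av^x_{u'}$, where the averages are those of $\omega^{x,y}$, and this is at most $2\varepsilon_u$ in modulus. This proves \eqref{xi}.

Next let $a_n=\Av_n^x[\,|\omega_m^{x,y}|\,]$. The recursion for $a_n$ gives
\[
\sum_{n\in I}\alpha_n(x)|\omega_n^{x,y}|=a_w-a_u+\sum_{n\in I}\alpha_n(x)a_n\le C(1+\tau_x(I)).
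\]
Hence $\sum_{n\in I}|Q_{n+1}(x)-Q_n(x)|\le CR$ if $x$ is not fast on $I$. Start a new piece whenever the accumulated variation of these coordinates exceeds $sR$. This shows:
\begin{itemize}
\item[$(\ast)$] For every $s>0$, $I$ splits into at most $1+C/s$ intervals, on each of which every coordinate that is not fast on $I$ varies by at most $sR$.
\end{itemize}

\emph{Step 2: contraction of a subset of the coordinates.} Put
\[
\beta'=\frac{1+\beta}2,\qquad \lambda=\beta'+\frac{1-\beta'}{e}<1,\qquad b=1+\frac2{1-\beta}.
\]
Let $F\subseteq X$ be nonempty, and let $\|\cdot\|_F$ be the maximum of the moduli over $F$. Let $z\in\mathbb R^X$ satisfy $z=Hz$ on $F$. Suppose that $|Q_n(x)-z(x)|\le\sigma$ for $x\notin F$ and $n\in I=[u,w)$, and that $\|\xi^I_m\|\le\sigma$ for $u\le m\le w$. Then
\begin{align}
\|Q_m-z\|_F&\le\|Q_u-z\|_F+b\sigma&&\text{for }u\le m\le w,\label{stay}\\
\|Q_w-z\|_F&\le\lambda\|Q_u-z\|_F+b\sigma&&\text{if }\min_{x\in F}\tau_x(I)\ge1.\label{shrink}
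\end{align}
To see this, let $\Delta=\|Q_u-z\|_F+2\sigma/(1-\beta)$ and $\tilde Q_m=Q_m-\xi_m^I$. We have $\tilde Q_u=Q_u$ and
\[
\tilde Q_{m+1}(x)=(1-\alpha_m(x))\tilde Q_m(x)+\alpha_m(x)(HQ_m)(x).
\]
If $m\in I$ and $\|\tilde Q_m-z\|_F\le\Delta$, then $\|Q_m-z\|\le\Delta+\sigma$, so $\|HQ_m-z\|_F\le\beta(\Delta+\sigma)\le\beta'\Delta$. Induction on $m$ therefore gives
\[
|\tilde Q_m(x)-z(x)|\le\big(\beta'+(1-\beta')\Pi^x_{u,m}\big)\Delta\qquad(x\in F,\ u\le m\le w).
\]
Since $\Pi^x_{u,w}\le e^{-\tau_x(I)}$, both \eqref{stay} and \eqref{shrink} follow.

\emph{Step 3: induction on the number of fast coordinates.} We prove the following statement for $0\le j\le|X|-1$.
\begin{itemize}
\item[$P_j$:] For every $\delta>0$ there are $n_*$ and $L$ such that $\mathcal N(I,\delta R)\le L$ for every $R\ge1$ and every $R$-bounded $I\subset[n_*,\infty)$ with at most $j$ fast coordinates.
\end{itemize}
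By \eqref{xi}, choosing first $\delta$ and then $n_*$, the statement $P_j$ implies:
\begin{itemize}
\item[$P_j'$:] For every $s>0$ there is $n_*$ such that $\max_m\|\xi_m^I\|\le sR$ for every $R\ge1$ and every $R$-bounded $I\subset[n_*,\infty)$ with at most $j$ fast coordinates.
\end{itemize}
The statement $P_0$ follows from $(\ast)$. Assume $P_{j-1}$ and fix $\delta$. Choose $s>0$ and an integer $i_0$ with
\[
2\lambda^{i_0}+\frac{bs}{1-\lambda}+bs\le\frac\delta2 .
\]
Take $n_*$ large enough for $P_{j-1}'$ with this $s$, and for $P_{j-1}$ with this $\delta$. Let $L'$ be the bound in $P_{j-1}$.

It suffices to consider an $R$-bounded $I\subset[n_*,\infty)$ whose set $F$ of fast coordinates has exactly $j$ elements. Split $I$ by $(\ast)$, and let $J$ be one of the pieces, with first element $u'$. Let $z$ equal $Q_{u'}$ off $F$ and satisfy $z=Hz$ on $F$. Such a vector exists by the contraction principle on $\mathbb R^F$. Since $\|z\|_F\le\beta\|z\|$, we have $\|z\|\le R$.

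Divide $J$ into consecutive \emph{rounds} $0,1,\dots$. A round ends as soon as $\tau_x\ge1$ on it for every $x\in F$, and the last round may be incomplete. On each round some $x\in F$ has $\tau_x\le2$: either the last coordinate to reach $1$, or one that does not reach $1$. No coordinate outside $F$ is fast on a subinterval of $I$. Thus every round has at most $j-1$ fast coordinates.

By $P'_{j-1}$, Step 2 applies to every round with $\sigma=sR$. By \eqref{shrink}, at the start of round $i$ the $\|\cdot\|_F$-distance to $z$ is at most $2R\lambda^i+bsR/(1-\lambda)$. By \eqref{stay}, all iterates in the rounds $i\ge i_0$ lie within $\delta R/2$ of $z$. These rounds together therefore need only one interval. Each earlier round needs at most $L'$ intervals. Hence
\[
\mathcal N(I,\delta R)\le(1+C/s)(1+i_0L'),
\]
which proves $P_j$.

\emph{Step 4: boundedness and convergence.} Divide $[0,\infty)$ into rounds for $F=X$. All of them are finite, and each has at most $|X|-1$ fast coordinates. Fix $s>0$ with $\lambda+2bs<1$.

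Let $[u,w)$ be a sufficiently late round, and put $R=2(1+\|Q_u\|)$. Let $w'$ be the first index in $(u,w]$ with $\|Q_{w'}\|>R$, or $w$ if there is none. The interval $[u,w')$ is $R$-bounded. By $P'_{|X|-1}$ and \eqref{stay} with $z=0$,
\begin{equation}\label{inside}
\|Q_m\|\le\|Q_u\|+bsR\le R\qquad(u\le m\le w').
\end{equation}
Therefore $w'=w$, and \eqref{shrink} gives $\|Q_w\|\le(\lambda+2bs)\|Q_u\|+2bs$. So the upper limit of $\|Q_u\|$ along the starts of the rounds is at most $2bs/(1-\lambda-2bs)$. Use \eqref{inside} within the rounds and let $s\downarrow0$.
\end{proof}

\begin{theorem}\label{thmA}
Let Assumption 1 hold. With probability one, the following statements are equivalent for every real sequence $(\theta_n)$ that satisfies \eqref{C1}.
\begin{itemize}
\item[(a)] Condition \eqref{C2} holds.
\item[(b)] For every reward $c$ and every $Q_0$, the recursion \eqref{alg}, driven by the observed transitions and step sizes, converges to the corresponding $Q^*$.
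\end{itemize}
\end{theorem}

The run that generates the data is one of the recursions in (b). Hence \eqref{C1} and \eqref{C2} give convergence also when the policy or the weights depend on the iterates.

\begin{proof}
The series $\sum_n\alpha_n(x)(\one\{y_n=y\}-p(y|x))$ is a martingale with bounded increments and almost surely summable conditional variances. It therefore converges almost surely. By Lemma \ref{avg}, with probability one,
\begin{equation}\label{noise}
\Av_n^x[\one\{y_m=y\}-p(y|x)]\to0\qquad\text{for all }x,y.
\end{equation}
Fix a trajectory on which \eqref{noise} holds and all the sums $\sum_n\alpha_n(x)$ diverge.

Assume (a). The recursion \eqref{alg} has the form in Lemma \ref{det} with
\[
\omega_n^{x,y}=\one\{y_n=y\}-p(y|x)+\beta\theta_n\one\{y_n'=y\}.
\]
The hypotheses of that lemma follow from \eqref{C1}, \eqref{C2} and \eqref{noise}. This proves (b).

For the converse, suppose first that $Q_n\to Q^*$ for one reward $c$. Unrolling \eqref{alg} gives
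\[
Q_n(x)-Q^*(x)=\Pi^x_{0,n}(Q_0-Q^*)(x)+\Av_n^x\big[h_{y_m}(Q_m)-Q^*(x)+\beta\theta_mh_{y_m'}(Q_m)\big].
\]
Replacing $Q_m$ by $Q^*$ changes the last term by at most $\Av_n^x[(1+|\theta_m|)\|Q_m-Q^*\|]$. This tends to zero by \eqref{C1}, since the coefficient of each fixed $m$ tends to zero. Also $\Av_n^x[h_{y_m}(Q^*)-Q^*(x)]\to0$, by \eqref{noise} and $HQ^*=Q^*$. Consequently
\begin{equation}\label{nec}
\Av_n^x[\theta_mh_{y_m'}(Q^*)]\to0\qquad\text{for all }x.
\end{equation}
Now assume (b) and fix $\bar y\in Y$. Define
\[
\bar Q(x)=p(\bar y|x),\qquad c(y)=\one\{y=\bar y\}-\beta V_{\bar Q}(j)\quad\text{for }y=(i,a,j,l).
\]
For this reward $h_y(\bar Q)=\one\{y=\bar y\}$, so $H\bar Q=\bar Q$ and $Q^*=\bar Q$. Then \eqref{nec} is exactly \eqref{C2} for $\bar y$.
\end{proof}

For stationary behaviour the criterion involves only the weights and the step sizes, and it is exact for individual MDPs.

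\begin{corollary}\label{cor}
Let Assumption 1 hold and let $Q_0$ be arbitrary. The following statements hold almost surely.
\begin{itemize}
\item[(i)] If $\Av_n^x[\,|\theta_m|\,]\to0$ for all $x$, then $Q_n\to Q^*$. This covers $\theta_n\to0$, it covers $\sum_{n,x}\alpha_n(x)|\theta_n|<\infty$, and hence it covers \eqref{old}.
\item[(ii)] Let $\mu$ be stationary, and let $\theta_n$ be $\mathcal F_n$-measurable and bounded by a constant of any size. If $\Av_n^x[\theta_m]\to0$ for all $x$, then $Q_n\to Q^*$. The converse holds whenever $\sum_yp_2(y|x)h_y(Q^*)\ne0$ for all $x$, for instance whenever all rewards are positive.
\end{itemize}
\end{corollary}
\begin{proof}
The hypothesis of (i) implies \eqref{C1} and \eqref{C2}, and the special cases follow from Lemma \ref{avg}. In (ii), the argument for \eqref{noise} shows that
\[
\Av_n^x[\theta_m\one\{y'_m=y\}]-p_2(y|x)\Av_n^x[\theta_m]\to0 .
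\]
Thus $\Av_n^x[\theta_m]\to0$ implies \eqref{C2}. Conversely, \eqref{nec} becomes $\Av_n^x[\theta_m]\sum_yp_2(y|x)h_y(Q^*)\to0$. Finally, positive rewards give $Q^*\ge0$ and $h_y(Q^*)>0$.
\end{proof}

We now turn to Assumption 2 and drop \eqref{C1}. Let $\nu$ be the invariant law of $(x_n)$, and define
\[
f(Q)(x)=\nu(x)(HQ-Q)(x),\qquad g(Q)(x)=\beta\nu(x)\sum_yp_2(y|x)h_y(Q).
\]
The map $f$ is $2$-Lipschitz. The map $g$ is $1$-Lipschitz, and each of its coordinates is convex. Put
\[
R_k=1+\|Q_{n_k}-Q^*\|,\qquad \zeta_k=n_{k+1}\wedge\inf\{n\ge n_k:\|Q_n-Q^*\|>2R_k\}.
\]
The next lemma says that the second transition has a negligible net effect on a late block, although its total variation there may be very large.

\begin{lemma}\label{track}
Under Assumption 2, \eqref{C3} and \eqref{C4}, almost surely
\[
\delta_k:=\frac1{R_k}\max_{n_k\le m\le\zeta_k}\Big\|Q_m-Q_{n_k}-\sum_{n=n_k}^{m-1}\alpha_nf(Q_n)\Big\|\to0 .
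\]
\end{lemma}

\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ are deterministic and independent of $k$ and $\epsilon$. All the random variables in a block take finitely many values, so integrability is automatic.

Choose $\rho\in(0,1)$ with $|\PP(x_j=x|\mathcal F_n)-\nu(x)|\le C\rho^{j-n}$ for $j\ge n$. For $n_k\le n\le n_{k+1}$ put
\[
\hat\eta_n=\sum_{j=n}^{n_{k+1}-1}\rho^{j-n}\eta_j,\qquad \sigma_k^2=\sum_{n\in B_k}\hat\eta_n^2 .
\]
For $n\in B_k$ we have $\eta_n\le\hat\eta_n$ and $\hat\eta_{n+1}\le\hat\eta_n/\rho$. The positive linear map $\eta\mapsto\hat\eta$ has norm at most $1/(1-\rho)$ on both $\ell^1$ and $\ell^2$. Hence $\sigma_k\to0$ by \eqref{sq}.

Write $R=R_k$, $d=d_k$ and $\zeta=\zeta_k$. Take $k$ so large that $\sigma_k\le1$ and $d\le1/(8|X|)$. For $n_k\le n<\zeta$ we have $\|Q_{n+1}-Q_n\|\le C\eta_nR$. Thus $\|Q_n-Q^*\|\le CR$ up to and including $n=\zeta$. Statements about increments below refer to $n_k\le n<\zeta$, and the event $\{n<\zeta\}$ belongs to $\mathcal F_n$.

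\emph{Step 1: removing the Markov dependence.} Let $\mathbf e_x$ be the unit vector of the coordinate $x$, and put
\[
\phi_n(Q)=\alpha_n\big((h_{y_n}(Q)-Q(x_n))\mathbf e_{x_n}-f(Q)\big)+\gamma_n\big(\beta h_{y'_n}(Q)\mathbf e_{x_n}-g(Q)\big).
\]
Then $Q_{n+1}=Q_n+\alpha_nf(Q_n)+\gamma_ng(Q_n)+\phi_n(Q_n)$. For deterministic $Q$ define the $\mathcal F_n$-measurable function
\[
\psi_n(Q)=\sum_{j=n}^{n_{k+1}-1}\E_n\phi_j(Q).
\]
The coordinate $x$ of $\E_n\phi_j(Q)$ equals
\[
\big(\PP(x_j=x|\mathcal F_n)/\nu(x)-1\big)\,\big(\alpha_jf(Q)+\gamma_jg(Q)\big)(x).
\]
Hence $\psi_n$ is $C\hat\eta_n$-Lipschitz, and $\|\psi_n(Q)\|\le C\hat\eta_n(1+\|Q-Q^*\|)$. Set
\[
\hat Q_n=Q_n+\psi_n(Q_n),\qquad M_n=\phi_n(Q_n)+\psi_{n+1}(Q_n)-\psi_n(Q_n).
\]
Then $\E_nM_n=0$, $\|M_n\|\le C\hat\eta_nR$, and
\begin{align*}
\hat Q_{n+1}&=\hat Q_n+\alpha_nf(Q_n)+\gamma_ng(Q_n)+M_n+\psi_{n+1}(Q_{n+1})-\psi_{n+1}(Q_n)\\
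&=\hat Q_n+\gamma_ng(\hat Q_n)+\alpha_nf(Q_n)+M_n+O(\hat\eta_n^2R).
\end{align*}

\emph{Step 2: following the flow of $g$.} Let $(\Phi_r)_{r\in\mathbb R}$ be the flow of $\dot Q=g(Q)$. Since $g$ is Lipschitz, $\Phi_r(Q)=Q+rg(Q)+O(r^2\|g(Q)\|)$ for $|r|\le1$. Therefore
\begin{equation}\label{en}
e_n:=\hat Q_{n+1}-\Phi_{\gamma_n}(\hat Q_n)=\alpha_nf(Q_n)+M_n+O(\hat\eta_n^2R).
\end{equation}
In particular,
\begin{equation}\label{en2}
\|e_n\|\le C\hat\eta_nR,\qquad \sum_{n=n_k}^{\zeta-1}\|\E_ne_n\|\le CR.
\end{equation}
Let $\Gamma_n=\sum_{j=n_k}^{n-1}\gamma_j$, which lies in $[-d,d]$. For $|r|\le d$ define
\[
U_n(r)=\Phi_{r-\Gamma_n}(\hat Q_n),\qquad G_n(r)=g(U_{n+1}(r))-g(U_n(r)).
\]
For $n_k\le n\le\zeta$ we have
\begin{equation}\label{close}
\|U_n(r)-Q_n\|\le C(d+\sigma_k)R .
\end{equation}
Both $U_n$ and $U_{n+1}$ solve $\dot U=g(U)$, and their difference at $r=\Gamma_{n+1}$ is $e_n$. Hence
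\begin{equation}\label{U}
U_{n+1}(r)-U_n(r)=e_n+\int_{\Gamma_{n+1}}^rG_n(t)\,dt .
\end{equation}
Gronwall's inequality gives $\|G_n(r)\|\le e^{2d}\|e_n\|\le C\hat\eta_nR$.

Put $J_n=\int_{\Gamma_{n+1}}^0G_n(t)\,dt$. Sum \eqref{U} at $r=0$, and use \eqref{en} and \eqref{close}. For $m\le\zeta$, with all sums over $n_k\le n<m$, we obtain
\begin{equation}\label{dec}
Q_m-Q_{n_k}-\sum\alpha_nf(Q_n)=\sum M_n+\sum(J_n-\E_nJ_n)+\sum\E_nJ_n+O\big((d+\sigma_k)R\big).
\end{equation}

\emph{Step 3: the convexity estimate.} The direct bound $\|J_n\|\le Cd\hat\eta_nR$ is too weak for the last sum, because $d\sum\hat\eta_n$ need not be small. Define instead
\[
\Lambda_n=\sum_x\int_{-d}^d\big|\E_nG_n(r)(x)\big|\,dr,\qquad W_n=\sum_x\int_{-d}^dg(U_n(r))(x)\,dr .
\]
Then $\|\E_nJ_n\|\le\Lambda_n$ and $|W_{n+1}-W_n|\le C\hat\eta_nR$. Also $|W_n|\le CdR$ for $n\le\zeta$.

By \eqref{U}, $\|\E_nU_{n+1}(r)-U_n(r)\|\le\|\E_ne_n\|+\Lambda_n$. Each coordinate of $g$ is convex and $1$-Lipschitz, so Jensen's inequality gives
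\[
\E_nG_n(r)(x)\ge g\big(\E_nU_{n+1}(r)\big)(x)-g\big(U_n(r)\big)(x)\ge-\big(\|\E_ne_n\|+\Lambda_n\big).
\]
If $a\ge-b$ and $b\ge0$, then $|a|\le a+2b$. Apply this to the last display, integrate over $r$ and sum over $x$:
\[
\Lambda_n\le\E_nW_{n+1}-W_n+4d|X|\big(\|\E_ne_n\|+\Lambda_n\big).
\]
Since $4d|X|\le1/2$, it follows that $\Lambda_n\le2(\E_nW_{n+1}-W_n)+8d|X|\,\|\E_ne_n\|$. The first term telescopes up to a martingale. With \eqref{en2} and the bound on $|W_n|$, we get for $m\le\zeta$
\begin{equation}\label{tan}
\sum_{n=n_k}^{m-1}\|\E_nJ_n\|\le CdR+2\Big|\sum_{n=n_k}^{m-1}(W_{n+1}-\E_nW_{n+1})\Big| .
\end{equation}

\emph{Step 4: the martingales.} Let $D_n$ be $R^{-1}\one\{n<\zeta\}$ times one of the following: a coordinate of $M_n$, a coordinate of $J_n-\E_nJ_n$, or $W_{n+1}-\E_nW_{n+1}$. Since $R$ is $\mathcal F_{n_k}$-measurable, the $D_n$ are martingale differences, and $|D_n|\le C\hat\eta_n$.

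Fix $\epsilon>0$, and let $z$ attain the minimum in $v_k(\epsilon)$. Applying the map $\eta\mapsto\hat\eta$ to $|z|$ and to $|\eta-z|$ produces deterministic $a_n,b_n\ge0$ with
\[
|D_n|\le a_n+b_n,\qquad\sum_{n\in B_k}a_n\le C\epsilon,\qquad\sum_{n\in B_k}b_n^2\le Cv_k(\epsilon).
\]
Split $D_n$ in the proportions $a_n:b_n$, taking both parts to be zero if $a_n+b_n=0$. The first parts have absolute sum at most $C\epsilon$. The second parts are martingale differences bounded by $b_n$. Lemma \ref{azuma} gives
\[
\PP\Big(\max_{m\in B_k}\Big|\sum_{n=n_k}^{m}D_n\Big|>C\epsilon+\sqrt{2C\epsilon}\Big)\le2e^{-\epsilon/v_k(\epsilon)} .
\]
By \eqref{C4} and the Borel--Cantelli lemma, applied to $\epsilon=1,\frac12,\frac13,\dots$, these maxima tend to zero almost surely as $k\to\infty$. Now \eqref{dec} and \eqref{tan} give $\delta_k\to0$.
\end{proof}

\begin{theorem}\label{thmB}
Fix $\beta\in(0,1)$ and either TSQL or S-TSQL. Let $\alpha_n\in[0,1]$ and $\theta_n\in\mathbb R$ be deterministic, with $\sum_n\alpha_n=\infty$. The following statements are equivalent.
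\begin{itemize}
\item[(a)] Conditions \eqref{C3} and \eqref{C4} hold.
\item[(b)] For every MDP of Section II, every behaviour policy as in Assumption 2 and every $Q_0$, we have $Q_n\to Q^*$ almost surely.
\end{itemize}
If (a) fails, then (b) already fails for an MDP with one state and one action, started from $Q_0=0$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} On the block $B_k$ let $q_{n_k}=Q_{n_k}$ and $q_{n+1}=q_n+\alpha_nf(q_n)$. Put $\kappa=(1-\beta)\min_x\nu(x)>0$. Since $H$ is a $\beta$-contraction,
\[
\|q_{n+1}-Q^*\|\le(1-\kappa\alpha_n)\|q_n-Q^*\|.
\]
The map $f$ is $2$-Lipschitz and $\sum_{n\in B_k}\alpha_n\le2$. The discrete Gronwall inequality therefore gives $\|Q_m-q_m\|\le e^4\delta_kR_k$ for $n_k\le m\le\zeta_k$, and hence
\begin{equation}\label{within}
\|Q_m-Q^*\|\le\|Q_{n_k}-Q^*\|+e^4\delta_kR_k .
\end{equation}
By Lemma \ref{track}, almost surely the right side is less than $2R_k$ for all large $k$. For these $k$ we have $\zeta_k=n_{k+1}$ and
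\[
\|Q_{n_{k+1}}-Q^*\|\le(e^{-\kappa}+e^4\delta_k)\|Q_{n_k}-Q^*\|+e^4\delta_k .
\]
Thus $Q_{n_k}\to Q^*$, and \eqref{within} gives $Q_n\to Q^*$.

\emph{Necessity.} Assume (b). Take one state, one action, two equally likely labels $l=\pm1$, and $Q_0=0$. Here $V_Q=Q$ for both algorithms. We compare two rewards.

For $c\equiv1$ the iterates are deterministic and tend to $1/(1-\beta)$. Put $P_n=1+\beta Q_n$, which also tends to $1/(1-\beta)$. For large $n$, \eqref{alg} gives
\begin{equation}\label{P}
\frac{P_{n+1}}{P_n}=1+\beta^2\gamma_n+\alpha_n\chi_n,\qquad \chi_n=\frac{\beta(1-(1-\beta)Q_n)}{P_n}\to0 .
\end{equation}

For the reward $c=l$, denote the iterates by $Z_n$. They tend to zero almost surely, and
\[
Z_{n+1}=\big(1-(1-\beta)\alpha_n+\beta^2\gamma_n\big)Z_n+\alpha_nl_n+\beta\gamma_nl_n',
\]
where the $l_n$ and $l_n'$ are independent fair signs. By \eqref{P},
\[
\frac{Z_{n+1}}{P_{n+1}}-\frac{Z_n}{P_n}=-\frac{\alpha_n(1-\beta+\chi_n)Z_n}{P_{n+1}}+\frac{\alpha_nl_n+\beta\gamma_nl'_n}{P_{n+1}} .
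\]
Summing over $B_k$ shows that
\[
T_k:=\sum_{n\in B_k}\frac{\alpha_nl_n+\beta\gamma_nl_n'}{P_{n+1}}\to0\quad\text{almost surely.}
\]
The $T_k$ are defined for all large $k$ and are independent. By the second Borel--Cantelli lemma, $\sum_k\PP(T_k\ge\delta)<\infty$ for every $\delta>0$.

Let $w^k$ be the vector of coefficients of the signs in $T_k$, and let $\eta^k=(\eta_n)_{n\in B_k}$. The linear map
\[
(w_n,w_n')_n\mapsto\big(P_{n+1}(w_n+\operatorname{sgn}(\gamma_n)w_n'/\beta)\big)_n
\]
sends $w^k$ to $\eta^k$. Its norms on $\ell^1$ and $\ell^2$ are at most a constant $C$ that does not depend on $k$. Hence, for all $\epsilon,t>0$,
\[
C\,K(w^k,t)\ge K(\eta^k,t)\ge\min\big\{\epsilon,\,t\sqrt{v_k(\epsilon)}\big\}.
\]
The second inequality holds because every $z$ has either $\|z\|_1>\epsilon$ or $\|\eta^k-z\|_2^2\ge v_k(\epsilon)$. If $v_k(\epsilon)>0$, apply Lemma \ref{msl} with $t^2=\epsilon/(c_0v_k(\epsilon))$. With $\delta=\min\{\epsilon,\sqrt{\epsilon/c_0}\}/(c_0C)$, it gives
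\[
\PP(T_k\ge\delta)\ge c_0^{-1}e^{-\epsilon/v_k(\epsilon)} .
\]
This is trivially true if $v_k(\epsilon)=0$. Summing over $k$ proves \eqref{C4}.

Finally, \eqref{C4} implies \eqref{sq}. Taking logarithms in \eqref{P}, we obtain, uniformly in $m\in B_k$,
\[
\log\frac{P_{m+1}}{P_{n_k}}=\beta^2\sum_{n=n_k}^m\gamma_n+O\Big(\max_{n\in B_k}|\chi_n|+\sum_{n\in B_k}\eta_n^2\Big).
\]
The left side and the error term tend to zero. This proves \eqref{C3}.
\end{proof}

\section{Examples}
The following examples are worked out analytically. In none of them do the weights tend to zero.

\subsection{Constant Amplitude with Unrelated Step Sizes}
Let $\mu$ be stationary, and suppose that $(x_n)$ visits every pair infinitely often. At the $m$th visit to $x$, use the step size $m^{-a(x)}$ and the weight $(-1)^m\Theta$, where $a(x)\in(1/2,1]$ may depend on $x$. The series $\sum_n\alpha_n(x)\theta_n$ converges by the alternating series test. By Lemma \ref{avg} and Corollary \ref{cor}(ii), $Q_n\to Q^*$ for every real $\Theta$.

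For nonstationary behaviour, the indicators in \eqref{C2} are needed. Take one state, two actions, one label, reciprocal visit counts as step sizes, and $\theta_n=(-1)^n$. Choose the first action uniformly at random and the second according to the parity of $n$. By the strong law $\Av_n^x[\theta_m]\to0$, while the averages in \eqref{C2} tend to $\pm1/2$. By Theorem \ref{thmA}, convergence to $Q^*$ fails for some reward.

\subsection{Growing Weights}
Call a schedule \emph{admissible} if it satisfies statement (b) of Theorem \ref{thmB}. The formulas in Table \ref{tab} are meant for large $n$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
$\alpha_n$ & $\theta_n$ & Range & Admissible exactly when\\ \hline
$n^{-a}$ & $(-1)^nn^b$ & $0<a\le1$, $b\ge0$ & $b<a/2$\\
$1/n$ & $(-1)^n\sqrt n\,(\log\log n)^{-r}$ & $r>0$ & $r>1/2$\\
$1/n$ & $n^b\cos(n^r)$ & $0<r\le1/2$, $b\ge0$ & $b<r$\\ \hline
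\end{tabular}
\vspace{0.1cm}
\caption{Exact thresholds given by Theorem \ref{thmB}.}
\label{tab}
\end{table}

For $\alpha_n=n^{-a}$ we have $|B_k|\asymp n_k^a$, $n\asymp n_k$ on $B_k$, and $n_k\ge k$. In the first row, $\sum_{n\in B_k}\eta_n^2\asymp n_k^{2b-a}$. If $b\ge a/2$, then \eqref{sq} fails. If $b<a/2$, then \eqref{C4} holds, and $d_k\le|\gamma_{n_k}|\to0$. Negative $b$ is admissible by the same argument as $b=0$.

In the second row, \eqref{C3} again holds by alternation. The Cauchy--Schwarz inequality gives, for large $k$,
\[
\frac1{|B_k|}\Big(\sum_{n\in B_k}\eta_n-\epsilon\Big)^2\le v_k(\epsilon)\le\sum_{n\in B_k}\eta_n^2 .
\]
Since $\log n_k\asymp k$, both bounds are eventually of order $(\log k)^{-2r}$, with constants independent of $\epsilon$. Thus \eqref{C4} holds exactly when $2r>1$.

In the third row, suppose first that $b<r$. Then \eqref{C4} holds as in the first row. A partial sum of $\gamma_n$ within $B_k$ differs from the corresponding integral of $t^{b-1}\cos(t^r)$ by $O(n_k^{b+r-1})$. The integral is $O(n_k^{b-r})$ by integration by parts, so \eqref{C3} holds. Suppose next that $b\ge r$. Every late block contains of order $n_k^{1-r}$ consecutive indices with $\cos(n^r)\ge1/2$. The sum of $\gamma_n$ over them is of order $n_k^{b-r}\ge1$, so \eqref{C3} fails.

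\subsection{The Role of Boundedness on Average}
Condition \eqref{C1} cannot be deleted from Theorem \ref{thmA}. Take one state, one action, one label, $c\equiv1$, $\alpha_n=1/n$ and $\theta_n=(-1)^n\sqrt n$. The series $\sum_n\gamma_n$ converges, so \eqref{C2} holds. If $Q_n\to Q^*$, then \eqref{P} and $\gamma_n^2=\alpha_n$ give
\[
\log\frac{P_{n_{k+1}}}{P_{n_k}}=-\frac{\beta^4}2\sum_{n\in B_k}\alpha_n+o(1)\le-\frac{\beta^4}2+o(1).
\]
This contradicts $P_n\to1/(1-\beta)$.

\section{Conclusion}
The weights of two-step Q-learning need not decay, provided that they cancel on average. For arbitrary behaviour and Robbins--Monro step sizes, \eqref{C2} characterises convergence for all rewards among weights that are bounded on average. For ergodic stationary behaviour and deterministic schedules, \eqref{C3} and \eqref{C4} characterise convergence on all MDPs among all real weights. The results do not cover weights that are unbounded on average combined with nonstationary behaviour or pair-dependent step sizes. They also concern convergence only, and leave open which admissible weights learn fastest.

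\end{document}
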